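# Instance-Wise Linear Speed-Up of Perturbed Stochastic Variance Reduction for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

An asynchronous method is usually said to have linear speed-up when its worst-case bound matches that of the serial method. We ask whether $\tau$ cores can be $\Omega(\tau)$ times faster than serial Stochastic Variance Reduced Gradient (SVRG) on *every* nonconvex finite sum. The components have $L$-Lipschitz gradients, the step size satisfies $\gamma L\le 1/16$, and cost is measured in oracle calls.

For ordinary SVRG the answer is no. For every $\tau$ and all large $K$, there are high-dimensional problems that SVRG solves in $K$ steps and on which any $\tau$-core algorithm needs $(1-o(1))K$ rounds to find an approximate stationary point.

A small Gaussian perturbation of each step changes the answer. We give a lock-free algorithm that tolerates adversarial inconsistent reads with a known delay bound, and whose iterates have exactly the law of perturbed serial SVRG. If the noise is about $e^{-B}$ times the mean step length and epochs are long enough, the best speed-up that any algorithm can guarantee is
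$$\Theta\Big(\max\Big\{1,\ \min\Big\{\frac{\tau\log(1/\gamma L)}{B},\ \frac1{\gamma L}\Big\}\Big\}\Big).$$
The impossibility half of this statement assumes a long run, relative noise below a fixed inverse power of $K$, and $\tau\le2^K$. With $n$ samples, the standard parameters and noise polynomially small in $n$, the speed-up is linear up to $n^{2/3}$ cores. It needs no sparsity and loses no logarithmic factor.

## Introduction

Consider the problem
$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x)=\frac1n\sum_{i=1}^n f_i(\mathbf x),\tag{1}$$
in which every $\nabla f_i$ is $L$-Lipschitz and no convexity is assumed. A point is $\epsilon$-stationary if $\|\nabla f(\mathbf x)\|^2\le\epsilon$. One call to the Incremental First-order Oracle (IFO) returns $f_i(\mathbf x)$ and $\nabla f_i(\mathbf x)$ for a chosen $i$ and $\mathbf x$.

SVRG finds such a point with $O(n+n^{2/3}/\epsilon)$ calls (Reddi et al. 2016; Allen-Zhu and Hazan 2016). Fang and Lin (2017) proved that its asynchronous version, ASVRG, keeps this bound for delays $\tau\le n^{1/3}$, even without locks. They define linear speed-up problem by problem: $\tau$ cores should solve a given problem $\Omega(\tau)$ times faster than one core solves the same problem. Their speed-up experiments measure this ratio with the serial step size held fixed. Their theorems, like most in the area, compare two worst-case bounds.

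These are different notions. A serial run often finishes long before its worst-case bound, and a run with stale gradients may enter another region of a nonconvex landscape and take much longer. In this paper we determine when speed-up in the problem-by-problem sense is possible.

The answer depends on how precisely the serial trajectory is specified. Add Gaussian noise of scale $\delta\ge0$ to each SVRG step, and let $\gamma G$ bound the mean length of a gradient step. For $\delta>0$ put
$$\alpha=\gamma L,\qquad \Lambda=\ln\frac1\alpha,\qquad B=\Lambda+\ln\Big(1+\frac{\gamma G}{\delta}\Big).\tag{2}$$
We use $\alpha$ and $\Lambda$ also when $\delta=0$, and assume $\alpha\le1/16$ throughout. Our contributions are the following.

- **An exact algorithm.** For $\delta>0$ and epoch length at least $\max\{n,B/\alpha\}$, we generate $K$ steps with exactly the serial law in expected time $O(K(\alpha+B/(\tau\Lambda)))$ (Theorem 1). This is linear speed-up for all $\tau\le1/\alpha$ whenever $\delta/(\gamma G)$ is at least a fixed power of $\alpha$. The main idea is to apply variance reduction to the computation of the trajectory itself.
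- **A matching lower bound.** For small noise and long runs, no randomized algorithm beats the better of this time and the serial time by more than a constant factor in high dimension (Theorems 2 and 3). The competitor may output any $\epsilon$-stationary point and need not imitate SVRG.
- **The noise is necessary.** For $\delta=0$, no fixed number of cores guarantees more than a constant speed-up (Corollary 2).

We do not improve the optimal worst-case rate for (1). Table 1 shows how our guarantee differs from earlier ones.

**Table 1:** Guarantees relative to the serial method. Our positive result uses the setting of Corollary 1.

| Method | What is preserved | Speed-up |
|---|---|---|
| ASVRG (Fang and Lin 2017) | worst-case bound $n^{2/3}/\epsilon$ | linear, $\tau\le n^{1/3}$ |
| Delayed recursive VR (Jiang, Yu, and Li 2026) | worst-case bound $\sqrt n/\epsilon$ | linear, $\tau\le\sqrt n$ |
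| CYCLADES (Pan et al. 2016) | the serial iterates | nearly linear, sparse problems |
| Ours, $\delta>0$ | the law of the serial iterates | linear, $\tau\le n^{2/3}$ |
| Any algorithm, $\delta=0$ (Corollary 2) | success on each problem | $O(1)$ |

## Related Work

### Asynchronous Parallel Algorithms

Lock-free stochastic gradient descent was popularized by Niu et al. (2011), and Lian et al. (2015) analyzed it on nonconvex problems. Two earlier results compare the parallel and serial runs more closely than through a rate. Duchi, Chaturapruek, and Ré (2015) recover the serial asymptotic behavior on regular convex problems. Pan et al. (2016) obtain exact serial equivalence by scheduling updates that do not conflict, which requires sparsity.

The lower bounds of Alistarh, De Sa, and Konstantinov (2018) and of Cheung, Cole, and Tao (2018) concern particular asynchronous methods. Ours applies to all algorithms. It uses the classical device of hidden random directions (Nemirovski 1994; Carmon et al. 2020), arranged so that parallelism forces repeated work.

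### VR Methods

SVRG is due to Johnson and Zhang (2013). Algorithm 1 is its perturbed form, and $\delta=0$ gives the original. Recursive variance reduction (VR) attains $O(n+\sqrt n/\epsilon)$ (Fang et al. 2018), which is optimal under our smoothness assumption (Peng, Tang, and Jia 2026). Asynchronous and delayed versions are given by Tyurin, Gruntkowska, and Richtárik (2024) and by Jiang, Yu, and Li (2026). These are all worst-case guarantees.

> **Algorithm 1: Serial perturbed SVRG**
>
> Input: $\mathbf x_0$, step size $\gamma$, noise scale $\delta$, epoch length $m$, and a multiple $K$ of $m$.
>
> For $k=0,\dots,K-1$:
> 1. If $m$ divides $k$, set $\tilde{\mathbf x}=\mathbf x_k$ and compute $\nabla f(\tilde{\mathbf x})$.
> 2. Independently draw a uniform index $i_k$ and $\boldsymbol\xi_k\sim\mathcal N(0,I)$.
> 3. Set $\mathbf v_k=\nabla f_{i_k}(\mathbf x_k)-\nabla f_{i_k}(\tilde{\mathbf x})+\nabla f(\tilde{\mathbf x})$.
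> 4. Set $\mathbf x_{k+1}=\mathbf x_k-\gamma\mathbf v_k+\delta\boldsymbol\xi_k$.

### Parallel-in-Time Methods

Picard iteration refines many steps of a trajectory at once. It has been used for samplers (Shih et al. 2023; Anari, Chewi, and Vuong 2024), for optimizer steps (Zhou et al. 2024), and to reproduce Metropolis chains (Grazzi and Zanella 2025). For smooth drifts, the usual analysis spends a logarithmic number of evaluations on each step.

Correcting a cheap solver with occasional accurate sweeps is the idea of parareal (Lions, Maday, and Turinici 2001). Bernoulli subsampling of time steps appears in Kandasamy and Nagaraj (2024). We combine the two to remove the logarithmic overhead.

Our exactness test is borrowed from speculative sampling for diffusion models (De Bortoli et al. 2025; Hu et al. 2025). It rests on a maximal coupling of Gaussians, as in Bou-Rabee, Eberle, and Zimmer (2020).

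## Our Algorithm

### The Asynchronous Model

We use the inconsistent-read model of ASVRG-wild (Fang and Lin 2017, Eq. (8)). A global counter numbers the tasks. A task reads shared memory, makes at most one IFO call, and writes. Task $j$ sees all writes of the tasks before $j-\tau$. From tasks $j-\tau,\dots,j-1$ it sees an arbitrary set of coordinates, chosen by a scheduler that may know all random choices.

As in that paper, $\tau$ stands for the number of cores. We define *time* as the number of tasks, including idle ones, divided by $\tau$. Arithmetic is exact and is not charged. The speed-up is the serial cost $K(2+n/m)$ divided by the time.

Our algorithm runs in *phases*. A phase is a list of tasks followed by $\tau$ idle tasks, so all its writes are visible to the next phase. No task uses a value whose visibility is left to the scheduler. The output therefore does not depend on the schedule, no lock is needed, and
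$$\text{time}\le\frac{\text{number of IFO calls}}{\tau}+O(\text{number of phases}).\tag{3}$$

The algorithm is given a number $G$ such that the serial run satisfies
$$\frac1K\sum_{k<K}\mathbb E\|\mathbf v_k\|\le G.\tag{4}$$
Only the logarithm of $G$ matters. A wrong value affects the running time but not the law of the output. The parameters are
$$s=\min\Big\{\tau,\frac1{4\alpha}\Big\},\quad W=\lceil sB\rceil,\quad p=\sqrt\alpha,\quad J=\Big\lceil\log_2\frac1\alpha\Big\rceil,\quad R=\Big\lceil\frac{24B}{\Lambda}\Big\rceil.$$

### Part I: The Full Gradient

Each epoch starts with a phase of $n$ tasks. Task $j$ adds $\nabla f_j(\tilde{\mathbf x})$ to accumulator $j\bmod(\tau+1)$. Tasks that share an accumulator are far enough apart to see each other. The accumulators are then summed and divided by $n$.

### Part II: Variance Reduction over Trajectories

Cut the epoch into windows of $W$ steps, the last one possibly shorter. In a window of length $W'$, renumber the steps from $0$ and write $\mathbf x_0$ for the starting point. Draw the indices $i_k$ and noises $\boldsymbol\xi_k$ of the window, and define
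$$V_k(\mathbf x)=\nabla f_{i_k}(\mathbf x)-\nabla f_{i_k}(\tilde{\mathbf x})+\nabla f(\tilde{\mathbf x}),\qquad \mathrm{Path}(\mathbf u)_k=\mathbf x_0+\sum_{j<k}(\delta\boldsymbol\xi_j-\gamma\mathbf u_j).$$
Each $V_k$ is $L$-Lipschitz. Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$.

> **Algorithm 2: One window of exact parallel SVRG**
>
> 1. Set $\mathbf y=\mathrm{Path}(\mathbf 0)$.
> 2. Repeat $R$ times:
>    - **(Full sweep)** Set $\tilde{\mathbf y}=\mathbf y$ and $\mathbf g_k=V_k(\tilde{\mathbf y}_k)$ for all $k<W'$.
>    - **(Sampled sweeps)** Repeat $J$ times: draw fresh independent $\beta_k\sim\mathrm{Bernoulli}(p)$, set $\mathbf u_k=\mathbf g_k+\frac{\beta_k}{p}(V_k(\mathbf y_k)-\mathbf g_k)$, and set $\mathbf y=\mathrm{Path}(\mathbf u)$.
> 3. **(Residuals)** Compute $\boldsymbol\rho_k=\gamma(V_k(\mathbf y_k)-\mathbf u_k)/\delta$ for all $k<W'$.
> 4. **(Test)** Draw independent uniform $U_k\in[0,1]$. Step $k$ passes if $U_k\le\varphi(\boldsymbol\xi_k+\boldsymbol\rho_k)/\varphi(\boldsymbol\xi_k)$. Set $\boldsymbol\xi'_k=\boldsymbol\xi_k+\boldsymbol\rho_k$ if it passes, and $\boldsymbol\xi'_k=-\boldsymbol\xi_k$ otherwise.
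> 5. If all steps pass, return $\mathbf y$. Otherwise compute $\mathbf x_{k+1}=\mathbf x_k-\gamma V_k(\mathbf x_k)+\delta\boldsymbol\xi'_k$ one step at a time and return this path.

A sampled sweep evaluates $V_k$ only where $\beta_k=1$. Each sweep, together with its prefix sums, takes $O(1)$ phases.

Step 2 has the structure of SVRG. The unknown is a whole path, the time steps play the role of samples, and $\tilde{\mathbf y}$ is the snapshot. Full sweeps alone would give the contraction bound $\alpha s$, which is only a constant when $\tau$ is near $1/\alpha$. The sampled sweeps improve it to $\alpha^{1/4}$ and together cost about as much as one full sweep.

## Convergence Analysis

We state two lemmas about a single window, then the upper bound, and then the lower bounds. All proofs are in the Supplementary Material below.

Let $\mathbf x^*$ be the serial path of the window for the original noises: $\mathbf x^*_0=\mathbf x_0$ and $\mathbf x^*_{k+1}=\mathbf x^*_k-\gamma V_k(\mathbf x^*_k)+\delta\boldsymbol\xi_k$. Put $\Gamma=\gamma\sum_{k<W'}\|V_k(\mathbf x^*_k)\|$.

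**Lemma 1.** *Fix the start, snapshot, indices and noises of a window. After Step 2, for $0\le k\le W'$,*
$$\big(\mathbb E\|\mathbf y_k-\mathbf x^*_k\|^2\big)^{1/2}\le e^{k/s}\alpha^{R/4}\,\Gamma .$$

A small error is not enough by itself, since a nonconvex run may amplify it exponentially. The test removes the error by absorbing it into the noise.

**Lemma 2.** *Given the earlier windows and the current indices, the vectors $\boldsymbol\xi'_k$ are independent standard Gaussians. Algorithm 2 always returns the serial path driven by them. The probability that some step fails is at most $\frac12\sum_k\mathbb E\|\boldsymbol\rho_k\|$.*

**Theorem 1.** *Let every $\nabla f_i$ be $L$-Lipschitz, let $\alpha\le1/16$ and $\delta>0$, and assume (4). For every $\tau\ge1$ and every schedule, Parts I and II produce a sequence $(\mathbf x_0,\dots,\mathbf x_K)$ with exactly the law of Algorithm 1. The working memory is $O(\tau B)$ vectors, and the expected time is*
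$$O\Big(K\Big[\frac1\tau\Big(\frac nm+\frac B\Lambda\Big)+\alpha+\frac Bm\Big]\Big).\tag{5}$$
*The implied constants are absolute.*

Thus the region the run enters, the step at which it first becomes $\epsilon$-stationary, and the test error of its output all have their serial distributions. The window analysis uses only that $V_k$ is $L$-Lipschitz. So the theorem also holds for perturbed SGD, with or without norm clipping, if one takes $m=K$ and drops the term $n/m$.

The noise can be small enough to leave the usual convergence rate intact.

**Corollary 1.** *Let every $\nabla f_i$ be $L$-Lipschitz, let $f(\mathbf x_0)-\inf f\le\Delta$, and let $n\ge2$. Suppose $d\le n^a$ and $L\Delta/\epsilon\le n^a$ for a constant $a$. Set*
$$\gamma=\frac1{16Ln^{2/3}},\qquad m=n,\qquad \delta=\gamma\sqrt{\epsilon/d},\qquad G=n^{1/3}\sqrt{64L\Delta+2\epsilon}.$$
*For every multiple $K$ of $n$ and every $\tau\le n^{2/3}$, the serial law is generated in expected time $O_a(K/\tau)$. Moreover,*
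$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(\mathbf x_k)\|^2\le\frac{32\,n^{2/3}L\Delta}{K}+\frac\epsilon2 .\tag{6}$$

For the lower bounds, a *round* consists of $\tau$ IFO calls that may depend arbitrarily on the answers from earlier rounds. The scheduler can always hide the last $\tau$ tasks, so a lower bound on rounds is also a lower bound on time, up to rounding.

**Theorem 2.** *There are absolute constants $0<c<1<C$ with the following property. Let $\alpha\le1/16$ and $G>0$. Let $n,m,\tau,r,N,K$ be positive integers such that $m$ divides $K$ and*
$$\tau\le2^K,\qquad K-N\ge Cr\Lambda/\alpha,\qquad 0\le\delta\le\gamma G(c\alpha)^rK^{-4}.$$
*Then there are an $\epsilon=\Theta(\alpha^2G^2)$ and a distribution over problems (1) in dimension $O(K^2\log(\tau K))$ such that:*

1. *Each problem is bounded below, has $L$-Lipschitz component gradients, and satisfies (4). The last iterate $\mathbf x_K$ of Algorithm 1 is $\epsilon$-stationary with probability at least $9/10$.*
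2. *Any randomized algorithm that uses fewer than*
$$\frac{Nr}{\tau+r-1}+c\alpha(K-N)\tag{7}$$
*rounds outputs an $\epsilon$-stationary point with probability at most $1/10$.*

In the hard problem, each of $N$ serial steps discovers $r$ secrets at geometrically decreasing scales. A serial step collects its $r$ secrets with one gradient. Cores that work ahead gain essentially one secret per gradient. The initial gap $f(\mathbf x_0)-\inf f$ is very large, so the theorem does not conflict with worst-case rates stated in terms of that gap.

Fix $n,m,K,\gamma,L,G,\delta$ and $\tau$. Call an algorithm *competitive* if it outputs an $\epsilon$-stationary point with probability at least $2/3$ whenever the problem satisfies (4) and the serial $\mathbf x_K$ is $\epsilon$-stationary with probability at least $9/10$. Let $T^*$ be the least expected time that a competitive algorithm can guarantee over these problems, in all dimensions and for all schedules.

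**Theorem 3.** *There is an absolute constant $C_1$ such that, if*
$$\alpha\le\tfrac1{16},\quad 0<\delta\le\gamma GK^{-C_1},\quad m\ge\max\{n,B/\alpha\},\quad K\ge C_1B/\alpha,\quad \tau\le2^K,$$
*then*
$$T^*=\Theta\Big(K\min\Big\{1,\ \alpha+\frac{B}{\tau\Lambda}\Big\}\Big).$$

In this range the first $B/\Lambda$ cores give no speed-up beyond a constant. After that the speed-up is of order $\tau\Lambda/B$, until it saturates at $1/\alpha$. Without noise, the first regime can be made as long as one likes.

**Corollary 2.** *Let $\delta=0$, $\alpha\le1/16$, $\tau\ge1$ and $0<\eta<1$. Let $K\ge12C\tau\Lambda/(\eta^2\alpha)$ be a multiple of $m$. There are an $\epsilon>0$ and a distribution over problems as in Theorem 2 on which SVRG is $\epsilon$-stationary after $K$ steps, while any algorithm with fewer than $(1-\eta)K$ rounds of $\tau$ calls succeeds with probability at most $1/10$.*

For $m\ge n$ the serial run makes at most $3K$ calls. So neither ASVRG nor any other method can guarantee a speed-up over ordinary SVRG that grows with $\tau$ on every problem.

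## Conclusion

Problem-by-problem linear speed-up over ordinary SVRG is impossible. After a polynomially small perturbation, and with long enough epochs, it holds up to $1/(\gamma L)$ cores, and the parallel run has exactly the serial law. In the range of Theorem 3, our bounds determine the optimal time up to a constant factor.

The results count oracle calls and waiting, and we have not measured wall-clock performance. Recursive estimators such as SPIDER are not covered, and the optimal time for large noise remains open.

## Supplementary Material

### Proof of Lemma 1

Only the coins $\beta_k$ are random here. For a random path $\mathbf e$, define the norm
$$|\mathbf e|=\max_{0\le k\le W'}e^{-k/s}\big(\mathbb E\|\mathbf e_k\|^2\big)^{1/2}.$$
Consider one sampled sweep. Let $\mathbf e=\mathbf y-\mathbf x^*$ be the error before it, $\mathbf e^+$ the error after it, and $\tilde{\mathbf e}=\tilde{\mathbf y}-\mathbf x^*$. Then
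$$\mathbf e^+_k=-\gamma\sum_{j<k}\big(V_j(\mathbf y_j)-V_j(\mathbf x^*_j)\big)-\gamma\sum_{j<k}\Big(\frac{\beta_j}p-1\Big)\big(V_j(\mathbf y_j)-V_j(\tilde{\mathbf y}_j)\big).$$

Since $\sum_{j<k}e^{j/s}\le se^{k/s}$ and $\alpha s\le1/4$, the first term has $L^2$ norm at most $\frac14e^{k/s}|\mathbf e|$.

Given $\mathbf y$ and $\tilde{\mathbf y}$, the summands of the second term are independent and centered. Its second moment is therefore at most
$$\frac{\alpha^2}{p}(|\mathbf e|+|\tilde{\mathbf e}|)^2\sum_{j<k}e^{2j/s}\le\frac{\alpha^2s}{2p}e^{2k/s}(|\mathbf e|+|\tilde{\mathbf e}|)^2\le\frac{\sqrt\alpha}8e^{2k/s}(|\mathbf e|+|\tilde{\mathbf e}|)^2 .$$
Because $\alpha^{1/4}/\sqrt8\le1/4$, we obtain
$$|\mathbf e^+|\le\frac12|\mathbf e|+\frac{\alpha^{1/4}}{\sqrt8}|\tilde{\mathbf e}|.$$

The first sampled sweep starts from $\mathbf e=\tilde{\mathbf e}$, and $2^{-J}\le\alpha\le\alpha^{1/4}/8$. After $J$ sweeps the error is thus at most
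$$\big(2^{-J}+\alpha^{1/4}/\sqrt2\big)|\tilde{\mathbf e}|\le\alpha^{1/4}|\tilde{\mathbf e}|.$$
The error of $\mathrm{Path}(\mathbf 0)$ at step $k$ is $\gamma\sum_{j<k}V_j(\mathbf x^*_j)$, so its norm is at most $\Gamma$. Applying the contraction $R$ times proves the lemma. ∎

### Proof of Lemma 2

Let $\mathcal F_k$ be generated by the earlier windows, all indices and coins $\beta$ of the current window, and $(\boldsymbol\xi_j,U_j)_{j<k}$. By induction over the sweeps, $\mathbf y_k$, $\tilde{\mathbf y}_k$ and $\mathbf u_k$ are always $\mathcal F_k$-measurable. Hence so is $\boldsymbol\rho_k$. The pair $(\boldsymbol\xi_k,U_k)$ is independent of $\mathcal F_k$.

Condition on $\mathcal F_k$ and consider the density of $\boldsymbol\xi'_k$ at a point $\mathbf a$. Passing contributes $\min\{\varphi(\mathbf a-\boldsymbol\rho_k),\varphi(\mathbf a)\}$. Since $\varphi$ is even, failing contributes $(\varphi(\mathbf a)-\varphi(\mathbf a-\boldsymbol\rho_k))_+$. The sum is $\varphi(\mathbf a)$. As $\boldsymbol\xi'_k$ is $\mathcal F_{k+1}$-measurable, the first claim follows.

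The conditional failure probability is the total variation distance between $\mathcal N(0,I)$ and $\mathcal N(\boldsymbol\rho_k,I)$, which is at most $\|\boldsymbol\rho_k\|/2$. A union bound gives the third claim.

Finally,
$$\mathbf y_{k+1}=\mathbf y_k-\gamma\mathbf u_k+\delta\boldsymbol\xi_k=\mathbf y_k-\gamma V_k(\mathbf y_k)+\delta(\boldsymbol\xi_k+\boldsymbol\rho_k).$$
If all steps pass, $\mathbf y$ is therefore the serial path driven by $\boldsymbol\xi'$. Otherwise Step 5 computes that path directly. ∎

### Proof of Theorem 1

Lemma 2 and induction over the windows show that the output has the serial law. The algorithm stores $O(W+\tau)=O(\tau B)$ vectors.

*Regular cost.* Part I uses $nK/m$ calls and $O(K/m)$ phases. There are at most $K/W+K/m$ windows, and Steps 1–4 take $O(RJ)=O(B)$ phases in each. This gives $O(K/s+BK/m)$ phases. For $\alpha\le1/16$ we have $pJ\le5/4$, so Steps 1–4 make $O(RK)=O(KB/\Lambda)$ calls in expectation.

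*Cost of failed windows.* With $\mathbf e=\mathbf y-\mathbf x^*$,
$$\delta\boldsymbol\rho_k=\mathbf e_{k+1}-\mathbf e_k+\gamma\big(V_k(\mathbf y_k)-V_k(\mathbf x_k^*)\big).$$
We have $W/s\le B+1$ and $\alpha^{R/4}\le e^{-6B}$. Lemma 1 then gives
$$\mathbb E\|\boldsymbol\rho_k\|\le3e^{1-5B}\,\mathbb E\Gamma/\delta .$$

The start and snapshot of each window have their serial joint law, and $\mathbf x^*$ continues from them with fresh indices and noises. By (4), the sum of $\mathbb E\Gamma$ over all windows is at most $\gamma GK$.

A failed window needs at most $W$ serial steps. By Lemma 2, the expected total number of such steps is at most
$$\frac{3e}2W^2e^{-5B}\,\frac{\gamma G}{\delta}\,K\le\frac{3e}8\,\frac{B^2}{\alpha^2}\,e^{-4B}\,\alpha K\le\alpha K .$$
Here we used $W\le B/(2\alpha)$, $\gamma G/\delta\le\alpha e^B$, $B^2\le e^B$ and $16\le1/\alpha\le e^B$. Each such step costs $O(1)$ calls and phases.

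Substitute these counts into (3). Since $1/s\le1/\tau+4\alpha$ and $B\ge\Lambda$, we obtain (5). ∎

### Proof of Corollary 1

Inequality (6) follows from the standard nonconvex SVRG argument (Reddi et al. 2016) with one extra noise term. We include it because we also need (4).

In one epoch, let $\Sigma=\sum_k\mathbb E\|\nabla f(\mathbf x_k)\|^2$ and $X=\max_k\mathbb E\|\mathbf x_k-\tilde{\mathbf x}\|^2$. Each step equals $-\gamma(\nabla f(\mathbf x_k)+\boldsymbol\zeta_k)$, where the $\boldsymbol\zeta_k$ are martingale differences with $\mathbb E\|\boldsymbol\zeta_k\|^2\le L^2X+\epsilon$. Thus
$$X\le2\gamma^2m(\Sigma+L^2X+\epsilon).$$
Since $2\alpha^2m\le1/2$, this gives $L^2X\le4\alpha^2m(\Sigma+\epsilon)$.

By smoothness and $\alpha^3m^2=2^{-12}$, the expected decrease of $f$ over the epoch is at least
$$\gamma\Sigma-\frac{\gamma\alpha}2\big(\Sigma+mL^2X+m\epsilon\big)\ge\gamma\Big(\frac\Sigma2-\frac{m\epsilon}4\Big).$$
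Summing over the epochs proves (6).

As $K\ge n$, the right side of (6) is at most $\bar\epsilon=32L\Delta+\epsilon$. Also $\mathbb E\|\mathbf v_k\|^2\le\mathbb E\|\nabla f(\mathbf x_k)\|^2+L^2X$. Therefore
$$\frac1K\sum_{k<K}\mathbb E\|\mathbf v_k\|^2\le\bar\epsilon+4\alpha^2m(m\bar\epsilon+\epsilon)\le2n^{2/3}\bar\epsilon=G^2,$$
which implies (4).

Finally, $\gamma G/\delta=n^{1/3}\sqrt{2d\bar\epsilon/\epsilon}$. Hence $B=O_a(\log n)$, while $\Lambda=\Theta(\log n)$. For $\tau\le n^{2/3}$, every term of (5) is $O_a(K/\tau)$. ∎

### Proof of Theorem 2

Rescale $\mathbf x$ and $f$ so that $\gamma=1$ and $G=2$. The smoothness constant becomes $\alpha$, and the noise satisfies $\delta\le2(c\alpha)^rK^{-4}$. We take $f_i=f$ for every $i$ and $\mathbf x_0=\mathbf 0$, so Algorithm 1 reads
$$\mathbf x_{k+1}=\mathbf x_k-\nabla f(\mathbf x_k)+\delta\boldsymbol\xi_k .$$

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $C_0\ge1$ be the constant of Step 2 below, which depends only on $\psi$. Put
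$$\kappa=\frac1{\lceil6C_0/\alpha\rceil},\quad Q=\Big\lfloor\frac{\kappa(K-N)}4\Big\rfloor,\quad M=N+\frac{2Q}\kappa,\quad D=\lceil8\ln(40\tau K^3)\rceil,\quad \epsilon=\frac{\kappa^2}4.$$
Then $\alpha/(7C_0)\le\kappa\le\alpha/(6C_0)$. For $C$ large and $c$ small, the hypothesis on $K-N$ gives
$$Q\ge r\log_2\frac1\kappa,\qquad Q\ge c\alpha(K-N),\qquad K-M\ge\frac2\alpha\ln\frac4\kappa,\qquad Nr+Q+2\le K^2.\tag{8}$$

**Step 1: the function.** The variable is $\mathbf x=(t,z,(\mathbf y_\nu)_\nu)$, where $t,z\in\mathbb R$ and each block $\mathbf y_\nu$ lies in $\mathbb R^D$. The coordinate $t$ acts as a clock.

Block $\nu$ has an independent secret $\boldsymbol\theta_\nu$, uniform on $\{\pm D^{-1/2}\}^D$. It also has an amplitude $a_\nu$, a scale $w_\nu$, a set of times $T_\nu$ and a set of parents $\Pi_\nu$. There are two kinds of blocks.

- *Grid blocks* $\nu=(k,\ell)$, for columns $0\le k<N$ and rows $1\le\ell\le r$. Here $a_\nu=\kappa^\ell$, $w_\nu=\kappa^{\ell-1}$ and $T_\nu=\{k\}$. For $\ell\ge2$ the parents are all $(j,\ell-1)$ with $j<k$. Row $1$ has no parents.
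- *Chain blocks* $\nu=q$, for $1\le q\le Q$. Here $a_q=\min\{2^q\kappa^r,1\}$ and $w_q=a_{q-1}$, with $a_0=\kappa^r$. The set $T_q$ is the $q$-th group of $2/\kappa$ consecutive integers in $[N,M)$. The parents of block $1$ are all blocks of row $r$. The only parent of block $q\ge2$ is $q-1$.

In all cases, every parent of $\nu$ has amplitude $w_\nu$ and times earlier than those of $\nu$. Moreover,
$$\kappa^r\le w_\nu\le1,\qquad a_\nu\le2w_\nu,\qquad a_\nu/|T_\nu|\le\kappa w_\nu .$$
By (8), $a_Q=1$.

Define
$$S_\nu=\sum_{\mu\in\Pi_\nu}\Big(1-\psi\big(4\|\mathbf y_\mu/w_\nu-\boldsymbol\theta_\mu\|\big)\Big),\qquad A_\nu=\psi(2S_\nu).$$
Then $A_\nu=1$ if every parent $\mathbf y_\mu$ is within $a_\mu/4$ of $a_\mu\boldsymbol\theta_\mu$. If some parent is at distance at least $a_\mu/2$, then $A_\nu=0$.

The *gate* of block $\nu$ is
$$F_\nu=-\frac{a_\nu}{|T_\nu|}\Big(\sum_{k\in T_\nu}\psi(8|t-k|)\Big)A_\nu\,\langle\boldsymbol\theta_\nu,\mathbf y_\nu\rangle\,\psi\Big(\frac{\|\mathbf y_\nu\|}{4w_\nu}\Big).$$
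Define $A_*$ like $A_\nu$, with scale $1$ and the single parent $Q$. The *final gate* is
$$F_*=\kappa\,\psi(8(M-t))\,A_*\,(z-\kappa M)\,\psi(|z-\kappa M|/4).$$

Let $h(0)=0$ and $h'(t)=-\min\{1,(1-\frac\alpha2(t-M))_+\}$. This function is convex, bounded below and $\alpha/2$-smooth.

For the coordinate $z$ we use a sawtooth with a hidden climb, an idea from Chewi, Bubeck, and Salim (2023). Let $Z=4^{\tau K+10}$, and draw $\omega$ uniformly from $[Z/4,Z/2]$, independently of the secrets. Let $H$ be the smooth $Z$-periodic function with
$$H(z)=-\kappa z+\kappa Z\big(1-\psi((z-\omega)/\sqrt Z)\big),\qquad0\le z<Z.$$
We have $H'=-\kappa$ outside the *climbs* $[\omega+\sqrt Z,\omega+2\sqrt Z]+Z\mathbb Z$. All climbs lie in $\{|z|\ge Z/4\}$.

Finally, set
$$f=h(t)+H(z)+\sum_\nu F_\nu+F_* .$$
Every term is bounded below, so $f$ is too.

**Step 2: smoothness.** View $S_\nu$ as a function of the variables $\mathbf y/w_\nu$. It is nonnegative, and its Hessian is block diagonal with norm $O(1)$, however many parents there are. Hence $\|\nabla S_\nu\|^2=O(S_\nu)$. The derivatives of $\psi(2S_\nu)$ vanish unless $S_\nu\le1$, so $A_\nu$ has first and second derivatives of norm $O(1)$ in these variables.

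It follows that each gate has the form $b\,\chi(t)\,\Phi(\mathbf y/w_\nu)$ with $|b|\le\kappa w_\nu^2$, where $\chi$, $\Phi$ and their first two derivatives are bounded by constants. The same holds for $F_*$, with scale $1$ and with $z$ as its own block. So there is a constant $C_0$, depending only on $\psi$, such that for every direction $\mathbf e$,
$$\|\nabla F_\nu\|\le C_0\kappa w_\nu,\qquad|\mathbf e^\top\nabla^2F_\nu\,\mathbf e|\le C_0\kappa\big(w_\nu^2e_t^2+\|\mathbf e_{[\nu]}\|^2\big).$$
Here $\mathbf e_{[\nu]}$ is the restriction of $\mathbf e$ to block $\nu$ and its parents. We also take $C_0\ge\max\{\|\psi'\|_\infty,\|\psi''\|_\infty\}$, so that $|H''|\le C_0\kappa$.

Near any value of $t$, the gates that can be nonzero are those of one grid column, or one chain gate, or $F_*$. Gates of one column involve disjoint sets of blocks, and their scales sum to at most $2$. Thus $\nabla f$ is Lipschitz with constant $\alpha/2+3C_0\kappa\le\alpha$. The same bounds give $\|\nabla f\|\le3/2$ outside the climbs and $\|\nabla f\|\le2\sqrt Z$ everywhere.

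**Step 3: the serial run.** To reach a climb within $K$ steps, the absolute values of the noise terms in $z$ must sum to at least $Z/4-3K/2\ge Z/8$. By Markov's inequality this has probability at most $8K/Z$. Hence
$$\mathbb E\|\nabla f(\mathbf x_k)\|\le\frac32+\frac{16K}{\sqrt Z}\le2,$$
which is (4).

Regard $t$ and $z$ as two further blocks. Let $\mathcal E$ be the event that in every block the norms of the $K$ noise terms sum to at most $\kappa^r/16$. By Markov's inequality and (8),
$$\Pr(\mathcal E^c)\le16K^3\delta\sqrt D/\kappa^r\le32(7C_0c)^r\sqrt D/K.$$
Since $\tau\le2^K$ gives $D=O(K)$, this is at most $1/10$ for small $c$.

Define a reference path by $\bar t_0=0$ and
$$\bar t_{k+1}=\bar t_k-h'(\bar t_k),\qquad \bar z_k=\kappa\min\{k,M\},\qquad \bar{\mathbf y}_{\nu,k}=\frac{|T_\nu\cap[0,k)|}{|T_\nu|}\,a_\nu\boldsymbol\theta_\nu .$$
For $k\le M$ we have $\bar t_k=k$. For $k\ge M$ we have $\bar t_k\ge M$ and $|h'(\bar t_k)|=(1-\alpha/2)^{k-M}$.

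We claim that on $\mathcal E$, each block of $\mathbf x_k$ differs from the reference by at most the sum of the norms of its noise terms so far. Suppose this holds at step $k$, so that every difference is at most $\kappa^r/16$.

- If $k<M$, all gates with $k\notin T_\nu$ vanish near $\mathbf x_k$, as does $F_*$. For a gate with $k\in T_\nu$, the clock factor, $A_\nu$ and the last cutoff all equal $1$ near $\mathbf x_k$. So $\partial_tf=h'(t)$ and $\partial_zf=-\kappa$. The gradient in block $\nu$ is $-a_\nu\boldsymbol\theta_\nu/|T_\nu|$ if $k\in T_\nu$, and zero otherwise.
- If $k\ge M$, all $F_\nu$ vanish near $\mathbf x_k$, and $F_*=\kappa(z-\kappa M)$ there. This cancels the slope of $H$. The only possibly nonzero derivative is $\partial_tf=h'(t)$.

In both cases the gradient step in $z$ and in each $\mathbf y_\nu$ equals the reference step. The map $t\mapsto t-h'(t)$ is $1$-Lipschitz. This proves the claim at step $k+1$.

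On $\mathcal E$, (8) now yields
$$\|\nabla f(\mathbf x_K)\|\le e^{-\alpha(K-M)/2}+\alpha\kappa^r/32\le\kappa/2 .$$
Part 1 follows. When $\delta=0$, the event $\mathcal E$ always holds.

**Step 4: the algorithm misses the climbs.** Fix the algorithm's random bits. It runs for $T$ rounds, where $T$ is smaller than (7), so $T\le K$. Treat its output as one more query, made in round $T+1$. There are at most $\tau K+1$ queries in all.

Fix the secrets as well, and list the queries in order. Outside the climbs, an answer depends on $\omega$ only through one bit, namely on which side of the climb $z\bmod Z$ lies. So all queries up to and including the first one in a climb belong to a set of at most $2^{\tau K+1}$ points that does not depend on $\omega$. Each of these points lies in a climb with probability at most $4/\sqrt Z$. The probability that any query lies in a climb is therefore below $1/20$.

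**Step 5: the algorithm cannot guess secrets.** Now fix $\omega$ and leave the secrets random. Consider an auxiliary oracle that keeps a set $\mathcal K_i$ of known blocks, with $\mathcal K_0=\emptyset$.

A query in round $i$ *opens* block $\nu$ if its clock is within $1/4$ of $T_\nu$ and $\Pi_\nu\subseteq\mathcal K_{i-1}$. The oracle answers with the value and gradient of $h+H$ plus the gates that this query opens. The set $\mathcal K_i$ consists of $\mathcal K_{i-1}$ and all blocks opened in round $i$.

The answers through round $i$ depend only on the secrets of blocks in $\mathcal K_i$. Given those secrets and the history, the remaining secrets are still independent and uniform.

Say that a query in round $i$ *guesses* $\nu\notin\mathcal K_{i-1}$ if $\|\mathbf y_\nu-a_\nu\boldsymbol\theta_\nu\|\le a_\nu/2$. This requires $\mathbf y_\nu\ne\mathbf 0$ and $\langle\mathbf y_\nu/\|\mathbf y_\nu\|,\boldsymbol\theta_\nu\rangle\ge1/2$. By Hoeffding's inequality its conditional probability is at most $e^{-D/8}$. So the probability of any guess in the auxiliary interaction is at most
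$$(\tau K+1)K^2e^{-D/8}\le1/20.$$

If a query guesses nothing, every gate it does not open vanishes in a neighborhood of it. Indeed, either the clock factor vanishes there, or an unknown parent forces $A_\nu=0$. The same holds for $F_*$ as long as block $Q$ is unknown. Thus, without guesses, the auxiliary and true interactions coincide while $Q$ is unknown.

**Step 6: counting the rounds.** We first show that in each grid column the known blocks form an initial segment of the rows. Suppose this holds after round $i-1$, and let a query of round $i$ open $(k,\ell)$ with $\ell\ge2$. Then all $(j,\ell-1)$ with $j<k$ lie in $\mathcal K_{i-1}$. Hence so do all parents of $(k,\ell-1)$, and the same query opens that block too. Repeating the argument down the column proves the property after round $i$.

Next we count the grid blocks that become known in one round. They lie in at most $\tau$ columns, and charging the lowest new block of each column accounts for at most $\tau$ of them. For any other new block $(k,\ell)$, the block $(k,\ell-1)$ was unknown before the round, while all $(j,\ell-1)$ with $j<k$ were known. So $k$ was the first unknown position of row $\ell-1$. This allows at most one such block for each $\ell\ge2$.

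A round therefore reveals at most $\tau+r-1$ grid blocks. The first chain block can be opened only after all of row $r$, and hence all $Nr$ grid blocks, are known. Each chain block then needs a further round. Consequently $Q\in\mathcal K_T$ requires
$$T\ge\frac{Nr}{\tau+r-1}+Q .$$
By (8), this fails when $T$ is smaller than (7).

By Steps 4 and 5, with probability at least $9/10$ the output lies outside the climbs and $F_*$ vanishes near it. At such a point $\partial_zf=-\kappa$, so $\|\nabla f\|^2\ge\kappa^2>\epsilon$. This proves Part 2. In the original units, $\epsilon=\kappa^2G^2/16=\Theta(\alpha^2G^2)$. ∎

### Proof of Theorem 3

Any algorithm that outputs $\mathbf x_K$ with the serial law is competitive. Since $m\ge\max\{n,B/\alpha\}$, Theorem 1 does so in expected time $O(K(\alpha+B/(\tau\Lambda)))$. Running Algorithm 1 with $O(1)$ phases per step takes time $O(K)$. The better of the two gives the upper bound.

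For the lower bound, let $b=\ln(\gamma G/\delta)$. Since $K\ge1/\alpha$, we have $b\ge C_1\ln K\ge C_1\Lambda$. For large $C_1$ this gives $b\le B\le2b$. Choose
$$N=\lfloor K/2\rfloor,\qquad r=\Big\lfloor\frac{b}{2\ln(1/(c\alpha))}\Big\rfloor .$$
For large $C_1$ we have $1\le r\le B/(2\Lambda)$ and $r=\Theta(B/\Lambda)$. We also have
$$r\ln\frac1{c\alpha}+4\ln K\le b,\qquad K-N\ge\frac{C_1B}{2\alpha}\ge\frac{Cr\Lambda}\alpha .$$
So Theorem 2 applies, and (7) is
$$\Omega\Big(K\min\Big\{1,\frac B{\tau\Lambda}\Big\}+\alpha K\Big).$$

Suppose an algorithm's expected time is below a sufficiently small constant times (7). By Markov's inequality, it uses fewer rounds than (7) with probability at least $1/2$. Its success probability on the distribution of Theorem 2 is then at most $1/2+1/10<2/3$, so it is not competitive. ∎

### Proof of Corollary 2

Take $r=\lceil2\tau/\eta\rceil\le3\tau/\eta$ and $N=\lceil(1-\eta/2)K\rceil$. Then $\tau\le2^K$ and $K-N\ge\eta K/4\ge Cr\Lambda/\alpha$, so Theorem 2 applies with any $G>0$. Since $\delta=0$, Step 3 of its proof shows that the serial run always succeeds. Finally,
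$$\frac{Nr}{\tau+r-1}\ge N\Big(1-\frac\tau r\Big)\ge\Big(1-\frac\eta2\Big)^2K\ge(1-\eta)K .\qquad∎$$
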